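# A short convergence proof for the inexact two-step proximal method of Flåm and Antipin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flåm and Antipin showed that a predictor–corrector proximal method converges to an equilibrium. Their theorem concerns monotone problems on a compact convex set under a smoothness condition. It takes step sizes bounded away from zero and from a threshold, Bregman functions with Lipschitz gradient, and errors whose square roots are summable. We give a short proof of the full theorem. It rests on one convexity inequality along a segment and one passage to the limit, and it uses no subgradients. The same argument admits a wider range of step sizes.

*Keywords:* Equilibrium problems; Extragradient method; Inexact proximal steps; Bregman distances

## 1. Introduction

Minimizers, saddle points and solutions of variational inequalities can all be described as *equilibria*, that is, as points

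$$x^*\in\operatorname{argmin}\{F(x^*,y)\mid y\in X\}. \tag{1.1}$$

Throughout, as in Flåm and Antipin [6], the set $X\subset\mathbb R^n$ is nonempty, compact and convex. The function $F:X\times X\to\mathbb R$ is jointly lower semicontinuous, continuous in its first argument, and convex in its second. These assumptions make the problem solvable:

**Proposition 1.1** (Existence). *There is an equilibrium.*

**Proof.** Ky Fan's inequality [5] states the following. If $K:X\times X\to\mathbb R$ is lower semicontinuous in its first argument, concave in its second, and zero on the diagonal, then some $x^*\in X$ satisfies $K(x^*,y)\le0$ for all $y\in X$. Take $K(x,y)=F(x,x)-F(x,y)$. □

Convergence requires one more property, named as in [6]:

**Definition 1.2.** We call (1.1) *monotone* when

$$F(x,x^*)\le F(x,x)\quad\text{for all }x\in X\text{ and all equilibria }x^*. \tag{1.2}$$

Building on Korpelevich [7] and Antipin [2], Flåm and Antipin solve monotone problems by two Bregman proximal steps per stage, each accurate only in objective value. Their main result [6, Theorem 4.5] is that the iterates converge to an equilibrium, under conditions on smoothness, step sizes and errors that are recalled below.

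Theirs is the only proof of the full statement known to us. It uses three lemmas. The first, an inexact three-point inequality, needs the sum rule for $\varepsilon$-subdifferentials and the Brønsted–Rockafellar theorem. The second identifies the fixed points of a proximal step, and the third concerns numerical sequences.

Related results have short proofs. Exact steps are treated in [4,11], and in [10] for Popov's variant of the method. Stonyakin et al. [12] allow errors in the first-order optimality condition. All these arguments start from such a condition, which a point of nearly minimal value may violate by a fixed amount (see Section 3). They therefore do not give the theorem of [6].

The present proof makes two simplifications. First, we subtract from the proximal objective the Bregman distance to the computed point. What remains is convex, and evaluating it a fraction $\sqrt\varepsilon$ along a segment gives the inexact three-point inequality in one line. Second, we pass to the limit in the basic one-stage estimate itself. The limit inequality shows both that the iteration comes to rest and that it rests at an equilibrium. The second and third lemmas of [6] are then not needed.

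Several ingredients are borrowed. Adding the inequalities for the two steps is the usual extragradient computation, found in [6] and, with a free comparison point, in Nemirovski [9] and in [4,12]. Testing an exact minimizer along a segment and letting the fraction tend to zero is classical; see [1, Chapter 4]. Using a convergent Lyapunov function at accumulation points is a device familiar from Zangwill [13]. Our contribution is the short route through the inexact Bregman case that these ideas permit.

Section 2 gives examples, Section 3 states the algorithm, and Section 4 contains the whole convergence proof.

## 2. Examples

Three instances will serve later for illustration. Saddle problems and games are discussed in [6].

**Convex minimization.** If $F(x,y)=f(y)$ with $f$ convex and lower semicontinuous, the equilibria are the minimizers of $f$, and (1.2) is immediate. The function $f$ may be nonsmooth.

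**Variational inequalities.** If $F(x,y)=\langle m(x),y-x\rangle$ with $m:X\to\mathbb R^n$ continuous, then (1.1) says that $\langle m(x^*),y-x^*\rangle\ge0$ for all $y\in X$. For a monotone operator $m$ we get $\langle m(x),x-x^*\rangle\ge\langle m(x^*),x-x^*\rangle\ge0$, which is (1.2).

**Fixed points.** Take $m(x)=x-T(x)$ with $T:X\to X$ Lipschitz. The choice $y=T(x^*)$ shows that the equilibria are the fixed points of $T$. If there were none, (1.2) would hold vacuously, and the convergence theorem would produce one. The theorem thus implies Brouwer's theorem for Lipschitz maps. This explains why an existence principle is quoted: Kakutani's theorem in [6], and Ky Fan's inequality here. We use no other outside result.

## 3. The algorithm

Call $p\in X$ an *$\varepsilon$-minimizer* of $\varphi:X\to\mathbb R$ if $\varphi(p)\le\varphi(y)+\varepsilon$ for all $y\in X$. The method of [6] with imperfect foresight is as follows.

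**Algorithm.** Choose any $x^0\in X$. For $k=0,1,\dots$, **predict** and then **correct**:

$$x^{k+}\ \text{ is an $\varepsilon_k$-minimizer of }\ \alpha_kF(x^k,\cdot)+D(\cdot,x^k), \tag{3.1}$$

$$x^{k+1}\ \text{ is an $\varepsilon_k$-minimizer of }\ \alpha_kF(x^{k+},\cdot)+D(\cdot,x^k). \tag{3.2}$$

The data are subject to the following standing assumptions.

· The step sizes $\alpha_k$ and the errors $\varepsilon_k$ are nonnegative, and

$$\textstyle\sum_k\sqrt{\varepsilon_k}<+\infty. \tag{3.3}$$

· The penalty is the Bregman distance [3]

$$D(x,y)=\psi(x)-\psi(y)-\langle\psi'(y),x-y\rangle,$$

where $\psi$ is differentiable and strictly convex on a neighborhood of $X$, and $\psi'$ is $L$-Lipschitz on $X$. Hence $D$ is continuous and nonnegative on $X\times X$, and it vanishes exactly on the diagonal. Any difference $D(\cdot,u)-D(\cdot,p)$ is affine. Moreover, for $y,p\in X$,

$$D(y,p)\le D(y,p)+D(p,y)=\langle\psi'(y)-\psi'(p),y-p\rangle\le L\|y-p\|^2. \tag{3.4}$$

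In [6] the Lipschitz bound is also imposed slightly outside $X$, and two sequential properties of $D$ are assumed. We use none of these additions.

Accuracy in value does not imply approximate first-order optimality. For example, let $\varphi(y)=|y|+y^2/2$ on $[-1,1]$. As $p\downarrow0$ the error in value tends to zero, whereas $\min_y\varphi'(p)(y-p)=-(1+p)^2<-1$.

## 4. Convergence

One lemma suffices. Put $C:=1+L(\operatorname{diam}X)^2$.

**Lemma 4.1.** *Let $h:X\to\mathbb R$ be convex, $u\in X$ and $0<t\le1$. If $p$ is a $t^2$-minimizer of $\varphi:=h+D(\cdot,u)$, then*

$$\varphi(p)+D(z,p)\le\varphi(z)+Ct\quad\text{for all }z\in X. \tag{4.1}$$

**Proof.** The function $g:=\varphi-D(\cdot,p)$ is $h$ plus an affine function, so it is convex. With $y:=p+t(z-p)$, convexity and (3.4) give

$$t\,[g(z)-g(p)]\ \ge\ g(y)-g(p)\ =\ \varphi(y)-\varphi(p)-D(y,p)\ \ge\ -t^2-Lt^2\|z-p\|^2\ \ge\ -Ct^2 .$$

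Divide by $t$. □

The two steps of the algorithm are linked by the following condition.

**Hypothesis on smoothness.** For some $\Lambda>0$ and all $u,v,w\in X$,

$$F(u,w)-F(u,v)-F(v,w)+F(v,v)\le\Lambda\,[D(v,u)+D(w,v)]. \tag{4.2}$$

The smoothness hypothesis of [6], taken at $x=y=v$, $x+\Delta x=u$, $y+\Delta y=w$, bounds the left side by $2\Lambda\{D(v,u)D(w,v)\}^{1/2}$. Since $2\sqrt{ab}\le a+b$, it implies (4.2) with the same $\Lambda$. The additive form is that of Mastroeni [8]; for Bregman distances see [4,12]. It holds for a variational inequality when $m$ is $\Lambda$-Lipschitz and $\psi=\|\cdot\|^2/2$.

**Theorem 4.2** (Convergence under imperfect foresight). *In addition to the standing assumptions of Sections 1 and 3, suppose that* (1.2) *and* (4.2) *hold. Let $0\le\alpha_k\le1/\Lambda$ for all $k$, and let $\{\alpha_k\}$ have an accumulation point in $(0,1/\Lambda)$. Then every sequence $\{x^k\}$ produced by* (3.1), (3.2) *converges to an equilibrium.*

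The step sizes qualify whenever $0<\inf\alpha_k\le\sup\alpha_k<1/\Lambda$, so this statement contains [6, Theorem 4.5].

**Proof.** The numbers $t_k:=\sqrt{\varepsilon_k}+2^{-k}$ are positive and summable, and $t_k^2\ge\varepsilon_k$. After discarding finitely many stages we may assume $t_k\le1$.

Fix $z\in X$ and write $(\alpha,u,v,w)$ for $(\alpha_k,x^k,x^{k+},x^{k+1})$. Apply Lemma 4.1 to (3.1) at the point $w$, and to (3.2) at the point $z$:

$$\begin{aligned}
\alpha F(u,v)+D(v,u)+D(w,v)&\le\alpha F(u,w)+D(w,u)+Ct_k,\\
\alpha F(v,w)+D(w,u)+D(z,w)&\le\alpha F(v,z)+D(z,u)+Ct_k.
\end{aligned}$$

Adding these two inequalities and $\alpha$ times (4.2) gives

$$\alpha\,[F(v,v)-F(v,z)]+(1-\alpha\Lambda)\,[D(v,u)+D(w,v)]\le D(z,u)-D(z,w)+2Ct_k. \tag{4.3}$$

If $z$ is an equilibrium, the left side is nonnegative by (1.2). The nonnegative sequence $D(z,x^k)+2C\sum_{j\ge k}t_j$ is then nonincreasing. Hence

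$$D(z,x^k)\ \text{ converges for every equilibrium }z. \tag{4.4}$$

By compactness, choose a subsequence along which $(\alpha_k,x^k,x^{k+},x^{k+1})\to(\bar\alpha,\bar u,\bar v,\bar w)$ with $0<\bar\alpha<1/\Lambda$. Since $D$ is continuous and $v\mapsto F(v,v)-F(v,z)$ is lower semicontinuous, (4.3) yields, for all $z\in X$,

$$\bar\alpha\,[F(\bar v,\bar v)-F(\bar v,z)]+(1-\bar\alpha\Lambda)\,[D(\bar v,\bar u)+D(\bar w,\bar v)]\le D(z,\bar u)-D(z,\bar w). \tag{4.5}$$

First let $z$ be an equilibrium, which exists by Proposition 1.1. The right side of (4.5) is zero by (4.4), and the first term on the left is nonnegative by (1.2). Therefore $\bar u=\bar v=\bar w$.

Now (4.5) reduces to $F(\bar v,\bar v)\le F(\bar v,z)$ for all $z\in X$, so $\bar v$ is an equilibrium. By (4.4), $D(\bar v,x^k)$ converges, and its limit is $D(\bar v,\bar u)=0$. Every accumulation point $x$ of $\{x^k\}$ thus satisfies $D(\bar v,x)=0$. Since $X$ is compact, $x^k\to\bar v$. □

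The proof also covers *perfect foresight*, where (3.1) is replaced by $x^{k+}=x^{k+1}$. In that case $v=w$, and the inequality for (3.2) alone gives (4.3) with $0$ in place of $\Lambda$. So (4.2) can be dropped, and it suffices that $\{\alpha_k\}$ have an accumulation point in $(0,+\infty)$. This recovers [6, Theorem 4.4].

Finally, two elementary examples with $\psi=\|\cdot\|^2/2$ show that neither (3.3) nor the accumulation condition can be omitted.

If $F=0$ on $X=[0,1]$, any move of length at most $\sqrt{2\varepsilon_k}$ is allowed. Whenever (3.3) fails, the iterates can therefore travel back and forth between the endpoints forever.

If $X$ is the unit disc and $m=J$ is rotation through a right angle, then (1.2) holds, and so does (4.2) with $\Lambda=1$. Exact steps with $\alpha_k\equiv1$ and $0<\|x^0\|\le1/2$ give $x^{k+}=x^k-Jx^k$ and $x^{k+1}=-Jx^k$, so the iterates cycle.
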